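\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rown}[1]{|\!|\!|#1|\!|\!|_\infty}

\title{A Counting Proof for Distributed Estimation of\\ Inverse Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arroyo and Hou estimate a sparse inverse covariance matrix from samples spread over $M$ machines, each of which reports only the most significant entries of its debiased graphical lasso. Their main theorem asserts exact model selection and a rate for the mean squared error. We prove it by counting. Every machine reports every non-zero entry, while only $\mathcal{O}(\sqrt M)$ machines report any given zero, which is too few to pass the final threshold. The proof covers subgaussian data and any number of machines below the dimension, and it needs no limit theory for the debiased estimator. An example shows that the bandwidth in the theorem must be read as a sufficient one, since filling a much wider channel can destroy model selection.
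\end{abstract}

\section{Introduction}

\noindent When the samples of a dataset are stored on different machines, even one estimate of a $p\times p$ matrix can be too large to transmit. If the matrix is sparse, it is natural to send only the entries that look important. This selection complicates the analysis, because the central hub no longer averages nearly unbiased estimates.

Arroyo and Hou \cite{AH} proposed such a method for inverse covariance matrices. Their main theorem states that a bandwidth of order $p^{2-c}$ suffices to recover the support with probability $1-\bigo{1/p}$, and it bounds the error in Frobenius norm. Their proof applies a normal approximation to the local estimators and to their unthresholded average. It then transfers the result to the thresholded average by conditioning and a comparison of tails. Both steps need more than is given there. The approximation has an error $o(1)$, which does not yield $\bigo{1/p}$. The comparison is asserted without proof, although deleting terms from a sum can increase its absolute value.

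In this paper we give a proof that has neither step. Each local error is $\mathcal{O}(\sqrt{\log p/n})$, and the hub divides by $M$ and thresholds at a multiple of $\sqrt{\log p/(Mn)}$. So a zero entry that is reported $\mathcal{O}(\sqrt M)$ times is discarded, whatever the signs and the bias of the reports. The distribution of the average is never needed, and the analysis of the zeros at the hub is a binomial tail bound.

\subsection{Related Work}

\noindent We know of no proof of this theorem other than the one in \cite{AH}. Like that proof, ours uses the error bound for the ordinary graphical lasso on one machine \cite{RWRY}. The debiased estimator and its expansion are due to Jankov\'a and van de Geer \cite{JG}; we rederive the expansion and do not use their limit theorem. Averaging of dense debiased estimators is studied in \cite{LSLT} for regression and in \cite{XTG} for graphical models. Binomial counts of false reports appear in the analysis of voting schemes, for normal means \cite{AKN} and for the debiased lasso with a fixed threshold \cite{FN}. Here the noise is dependent across entries and the threshold is a sample quantile. We bound this quantile by combining two known devices: splitting a sum into blocks to get moderate deviations from the central limit theorem, as in \cite{dA}, and the second moment method for the empirical distribution of weakly correlated variables, as in \cite{AS}.

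\subsection{Outline}

\noindent Section 2 recalls the estimator, and Section 3 states the results. Section 4 shows what goes wrong when an arbitrarily wide channel is filled, and Section 5 concludes. The appendix contains the proofs.

\section{Distributed estimation by debiasing and thresholding}

\noindent Each of $M$ machines holds $n$ copies of a centered vector $X\in\mathbb{R}^p$ with covariance $\Sigma=\Theta^{-1}$, and all copies are independent. Let $\cS$ be the set of ordered pairs $e=(i,j)$ with $\Theta_e\neq0$, including the diagonal. We call these pairs \emph{signals} and the others \emph{nulls}. There are $s$ signals, and $d$ is the largest number in one row. We write $\|\cdot\|_\infty$ for the largest absolute entry of a matrix and $\rown{\cdot}$ for its largest absolute row sum. Put
\[
r=\sqrt{\frac{\log p}{n}},\qquad Y=\Theta X,\qquad \sigma_{ij}^2=\operatorname{Var}(Y_iY_j),\qquad \eta_{\min}=\min_{e\in\cS}\frac{|\Theta_e|}{\sigma_e}.
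\]
The method of \cite{AH} has two stages.

\medskip\noindent\textbf{Algorithm 1 (machine $m$).} Let $\hat\Sigma_m$ be the sample mean of $XX^T$. Compute the graphical lasso and its debiased version,
\begin{align*}
\hat\Theta_m&=\arg\min_{\theta\succ0}\Big\{\operatorname{tr}(\theta\hat\Sigma_m)-\log\det\theta+\lambda\sum_{i\ne j}|\theta_{ij}|\Big\},\\
T_m&=2\hat\Theta_m-\hat\Theta_m\hat\Sigma_m\hat\Theta_m .
\end{align*}
Give entry $e$ the \emph{score} $|T_{m,e}|/\hat\sigma_{m,e}$, where $\hat\sigma_{m,e}$ estimates $\sigma_e$. Send the entries whose scores exceed $\rho_m$. For a bandwidth $B$, the threshold $\rho_m\ge0$ is the smallest one for which at most $B$ entries are sent.

\medskip\noindent\textbf{Algorithm 2 (central hub).} With estimates $\hat\sigma_{0,e}$ of $\sigma_e$, compute
\[
\bar\Theta_e=\frac1M\sum_{m\text{ sends }e}T_{m,e},\qquad
\tilde\Theta_e=\bar\Theta_e\,\mathbb{I}\big(|\bar\Theta_e|>\tau\hat\sigma_{0,e}\big),
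\]
and return $\tilde\Theta$.

\medskip For Gaussian data, $\sigma_{ij}^2=\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2$, and \cite{AH} plugs $\hat\Theta_m$ or $\bar\Theta$ into this formula. For other distributions it leaves the estimates of $\sigma_e$ unspecified.

\section{Theoretical results}

\noindent We work under the four assumptions of \cite{AH}, where $\Gamma=\Sigma\otimes\Sigma$.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $\|\Gamma_{e\cS}(\Gamma_{\cS\cS})^{-1}\|_1\le1-\alpha$ for every null $e$, with $\alpha\in(0,1]$.
\item The eigenvalues of $\Sigma$ lie in $[1/L,L]$.
\item $X$ is subgaussian: $\|u^TX\|_{\psi_2}\le K$ for all unit vectors $u$.
\item $\rown{\Sigma}\le\kappa$ and $\rown{(\Gamma_{\cS\cS})^{-1}}\le\kappa$.
\end{enumerate}
We also have to say what is required of the scales in the two algorithms.
\begin{enumerate}[label=\textbf{(V)},leftmargin=*]
\item All $\sigma_e$ are at least a constant $\sigma_0>0$. With probability $1-\bigo{1/p}$, all the scale estimates used have relative error at most $\varepsilon$.
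\end{enumerate}
Here $\varepsilon\le1/4$ is a small constant that depends only on the exponent $c$ below. Condition (V) is implicit in \cite{AH}: the proof there treats $\sigma_e$ as known, and the lower bound is a hypothesis of the limit theorem that it invokes \cite[Theorem 1]{JG}. For Gaussian data with the plug-in estimates, (V) follows from the other hypotheses. We check this at the end of the appendix, where we also give suitable estimates for subgaussian data.

The orders of magnitude in \cite{AH} are understood with large enough constants:
\begin{equation}\label{tuning}
\lambda=ar,\qquad \tau=br/\sqrt M,\qquad \eta_{\min}\ge Ar,
\end{equation}
where first $a$, then $b$, then $A$ is taken large. The letter $C$ denotes constants that may depend on $\alpha,L,K,\kappa,\sigma_0,c$ and $a$, but never on $b$ or $A$. We may assume that $p$ is large.

Apart from textbook probability, we use one result, which concerns the graphical lasso before debiasing \cite[Theorem 1 and Corollary 1]{RWRY}. Under (A1)--(A4), for each large enough $a$ there is a $C$ such that, if $\lambda=ar$ and $dr\le1/C$, then with probability at least $1-p^{-2}$,
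\begin{equation}\label{glasso}
\hat\Theta_m\text{ vanishes outside }\cS\quad\text{and}\quad\|\hat\Theta_m-\Theta\|_\infty\le Cr .
\end{equation}
The first lemma shows that the sample size condition $dr\le1/C$ is automatic, and it collects the entrywise bounds that we need.

\begin{lemma}\label{lem:local}
Assume (A1)--(A4), \eqref{tuning}, $\min_e\sigma_e\ge\sigma_0$ and $M<p$. Then $dr\le C/A$. Moreover, let $N_m=\Theta(\hat\Sigma_m-\Sigma)\Theta$. With probability $1-\bigo{1/p}$, for all $m$,
\begin{equation}\label{local}
\|T_m-\Theta+N_m\|_\infty\le Cdr^2,\quad \|N_m\|_\infty\le Cr,\quad
\Big\|\frac1M\sum_{l=1}^M N_l\Big\|_\infty\le\frac{Cr}{\sqrt M}.
\end{equation}
\end{lemma}

We can now state the main theorem of \cite{AH}, with an explicit range for its exponent.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), (V), \eqref{tuning} and $M<p$, and fix any $c\in(1/2,1]$. Let $s\le B\asymp p^{2-c}$, or more generally let $s\le B\le p^2/2$ with $B-s=\mathcal{O}(p^{2-c})$. Then both of the following hold with probability $1-\bigo{1/p}$.
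\begin{enumerate}
\item The support of $\tilde\Theta$ is $\cS$.
\item The error satisfies
\[
\|\tilde\Theta-\Theta\|_F^2\le C(s+p)\max\left\{\frac{\log p}{Mn},\frac{d^2\log^2p}{n^2}\right\}.
\]
\end{enumerate}
The same is true for every $B\ge s$, however large, if the machines use the threshold $\max\{\rho_m,2r\}$.
\end{theorem}

The condition $B\ge s$ is needed already when $M=1$, and the proof in \cite{AH} uses it as well. That paper announces the result for $B\asymp p^{2-c}$, with some $c\in(0,1]$, and writes $B=\Omega(p^{2-c})$ in the formal statement. Theorem \ref{thm:main} gives the first form for the unmodified algorithms. It gives the second in the sense that any wider channel also suffices: one uses only part of it, or stops lowering the threshold at $2r$. If an arbitrarily wide channel must be filled, the statement is false, as we show next.

\section{A counterexample for unlimited bandwidth}

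\noindent Let $X$ be Gaussian, with $\Sigma_{ij}=10^{-|i-j|}$ for $i,j\le3$ and $\Sigma$ equal to the identity elsewhere. The only edges are $\{1,2\}$ and $\{2,3\}$, and $\Theta$ is negative on both. Since $\rown{\Sigma-I}=0.2$, we have $\rown{\Gamma-I}\le0.44$. Hence (A1)--(A4) hold, with $1-\alpha=0.44/0.56$, and $\eta_{\min}$ is a positive constant. Take $n=\lceil\sqrt p\,\rceil$, $M=p-1$ and $B=p^2$, so that $\rho_m=0$, and tune as in \eqref{tuning}.

We drop the index $m$. When \eqref{glasso} holds, $\hat\Theta$ has the signs of $\Theta$. By the optimality conditions, the second column of $\hat\Theta^{-1}$ then starts with $\hat\Sigma_{12}-\lambda$, $\hat\Sigma_{22}$, $\hat\Sigma_{32}-\lambda$. Rows 1 and 3 of $\hat\Theta$ are orthogonal to this column, so $\hat\Theta_{i2}=-\hat\Theta_{ii}(\hat\Sigma_{i2}-\lambda)/\hat\Sigma_{22}$ for $i=1,3$. Substituting in $T_{13}=-(\hat\Theta\hat\Sigma\hat\Theta)_{13}$ gives
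\[
T_{13}=-\hat\Theta_{11}\hat\Theta_{33}\big(P+\lambda^2/\hat\Sigma_{22}\big),\qquad
P=\hat\Sigma_{13}-\hat\Sigma_{12}\hat\Sigma_{23}/\hat\Sigma_{22}.
\]
Since $X_1$ and $X_3$ are independent given $X_2$, the sample partial covariance $P$ has mean zero and variance at most $1/n$. With probability tending to one, $\hat\Theta_{11}$, $\hat\Theta_{33}$ and $\hat\Sigma_{22}$ are within $Cr$ of their targets on all machines. Therefore
\[
\bar\Theta_{13}=-\Theta_{11}\Theta_{33}\lambda^2+\mathcal{O}_{\PP}\big((Mn)^{-1/2}+rn^{-1/2}+r^3\big).
\]
Both the error term and $\tau$ are of smaller order than $\lambda^2$. So the hub keeps the null $(1,3)$ with probability tending to one.

\section{Discussion}

\noindent The counting argument explains the range of $c$. A machine sends a given null with probability at most about $p^{-c}$, and the hub can absorb $\sqrt M$ false reports. We therefore need $Mp^{-c}\ll\sqrt M$, which holds for all $M<p$ when $c>1/2$. The argument also explains why the bias $dr^2$ causes no false edges even when it is much larger than $\tau$: most of it is never transmitted. Lemma \ref{lem:quantile} below is needed only to locate the data-dependent threshold $\rho_m$. For the threshold $\max\{\rho_m,2r\}$, the whole proof consists of Lemma \ref{lem:local}, a Chernoff bound and the count.

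\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $J$ be the matrix whose only non-zero entry is $J_{ii}=1$. The matrix $J\Theta$ is supported on $\cS$ and $\Sigma(J\Theta)\Sigma=\Sigma J$. In vector form this gives $\Gamma_{\cS\cS}(J\Theta)_{\cS}=(\Sigma J)_{\cS}$. As $(\Gamma_{\cS\cS})^{-1}$ is symmetric, its $\ell_1$ operator norm is at most $\kappa$, so
\[
\sum_j|\Theta_{ij}|\le\kappa\sum_j|\Sigma_{ji}|\le\kappa^2 .
\]
Every signal has size at least $A\sigma_0r$, so $dr\le\kappa^2/(A\sigma_0)$. For large $A$ it follows that $r\le1$ and that \eqref{glasso} applies.

Put $W_m=\hat\Sigma_m-\Sigma$. By (A2) and (A3), each entry of $W_m$, $N_m$ and $M^{-1}\sum_lN_l$ is an average of $\nu$ independent centered variables with subexponential norm at most $C$, where $\nu=n$, $n$ and $Mn$ respectively. Since $\nu\ge\log p$, Bernstein's inequality \cite[Section 2.8]{V} bounds such an average by $C\sqrt{\log p/\nu}$ with probability at least $1-p^{-4}$. By a union bound, with probability $1-\bigo{1/p}$ we have the last two bounds in \eqref{local}, together with $\|W_m\|_\infty\le Cr$ and \eqref{glasso}, for all $m$.

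On this event $D=\hat\Theta_m-\Theta$ satisfies $\|D\|_\infty\le Cr$ and $\rown{D}\le Cdr$. Expanding the definition of $T_m$,
\[
T_m-\Theta+N_m=-DW_m\Theta-\hat\Theta_mW_mD-D\Sigma D .
\]
The symmetric matrices $\Theta$, $\hat\Theta_m$ and $\Sigma$ have absolute row sums at most $C$, so each term has entries of size at most $Cdr^2$.
\end{proof}

For a null $f=(i,j)$, let $\xi_f=Y_iY_j/\sigma_f$. This variable has mean $\Theta_{ij}/\sigma_f=0$, variance one and subexponential norm at most $C$. By Taylor's formula,
\begin{equation}\label{mgf}
\E\exp(t\xi_f)\le\exp\big(t^2/2+C|t|^3\big)\qquad\text{for }|t|\le1/C .
\end{equation}
The standardized noise $Z_{m,f}=\sqrt n\,N_{m,f}/\sigma_f$ is $n^{-1/2}$ times the sum of $\xi_f$ over the samples of machine $m$. For $\gamma\in(0,1)$ and small $r$, Chernoff's bound with $t=\sqrt{2\gamma}\,r$ gives
\begin{equation}\label{tail}
\PP\big(|Z_{m,f}|\ge\sqrt{2\gamma\log p}\,\big)\le2p^{-\gamma+Cr}.
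\end{equation}
The next lemma says that nearly this proportion of the nulls does reach that level.

\begin{lemma}\label{lem:quantile}
Assume (A2), (A3), $\min_e\sigma_e\ge\sigma_0$ and $s\le p^2/2$. Fix $0<\gamma<\gamma'<1$ and a machine $m$. If $p$ is large enough and $r$ is small enough, then with probability at least $1-1/p$, more than $p^{2-\gamma'}$ nulls $f$ satisfy $Z_{m,f}\ge\sqrt{2\gamma\log p}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:quantile}]
We find these nulls by an elimination tournament. Let $\bar\Phi$ be the standard normal upper tail. For $x>0$ put $\beta=\bar\Phi(x+2)$ and $\theta=x^2/(2\gamma)$. Since $\log(1/\beta)/\theta\to\gamma$ as $x\to\infty$, we can fix $x$ with $\log(1/\beta)/\theta<\gamma'$.

Split the samples into $k=\lceil\theta^{-1}\log p\rceil$ blocks whose sizes differ by at most one. Let $U^l_f$ be $\sqrt{k/n}$ times the sum of $\xi_f$ over block $l$, so that $Z_{m,f}=k^{-1/2}\sum_lU_f^l$. Start with all nulls. In round $l$, from the current set $F$ keep the $\lceil\beta|F|\rceil$ elements with the largest $U_f^l$, breaking ties in a fixed order. Let $Q_l$ be the smallest value kept. After $k$ rounds at least $\beta^kp^2/2>p^{2-\gamma'}$ nulls remain, and each has $Z_{m,f}\ge k^{-1/2}\sum_lQ_l$. We claim that
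\begin{equation}\label{round}
\E\big[\exp(-\theta Q_l)\mid\text{blocks }1,\dots,l-1\big]\le\exp(-\theta(x+1)).
\end{equation}
Given this, Markov's inequality yields $\PP(\sum_lQ_l<kx)\le\exp(-\theta k)\le1/p$. The lemma follows because $x\sqrt k\ge\sqrt{2\gamma\log p}$.

To prove \eqref{round}, condition on the earlier blocks. This fixes $F$, with $|F|>p^{2-\gamma'}$, and leaves the law of block $l$ unchanged. It suffices to show that $\E\exp(-\theta Q_l)\to\exp(-\theta(x+2))$ along any sequence of models, blocks and such sets $F$ with $p\to\infty$ and $r\to0$. Along such a sequence $n/k\to\infty$ and $p/|F|\to0$.

Let $Y'$ be an independent copy of $Y$. Since $Y$ is subgaussian,
\[
\sigma_0^4\sum_{f,g\in F}(\E\,\xi_f\xi_g)^2\le\sum_{i,j,u,v}(\E\,Y_iY_jY_uY_v)^2=\E\langle Y,Y'\rangle^4\le C\,\E\|Y'\|_2^4\le Cp^2 .
\]
So all but a fraction $Cp/|F|$ of the pairs in $F\times F$ have $(\E\,\xi_f\xi_g)^2\le p/|F|$. Third moments are bounded, so by Lyapunov's central limit theorem $(U_f^l,U_g^l)$ converges in law to $N(0,I_2)$ along any sequence of these pairs, hence uniformly over them. For fixed $t$, the fraction of $f\in F$ with $U^l_f>t$ therefore has mean tending to $\bar\Phi(t)$ and second moment tending to $\bar\Phi(t)^2$. It converges in probability to $\bar\Phi(t)$, and thus $Q_l\to x+2$ in probability.

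Finally, at least half of $F$ has $U_f^l\le Q_l$, because $\beta<1/2$. Hence
\[
\E\exp(-2\theta Q_l)\le\frac2{|F|}\sum_{f\in F}\E\exp(-2\theta U^l_f),
\]
which stays bounded by \eqref{mgf}. So $\exp(-\theta Q_l)$ is uniformly integrable, and its mean has the required limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal G$ be the event on which \eqref{local} and the bounds in (V) hold. It has probability $1-\bigo{1/p}$, and on it $\|T_m-\Theta\|_\infty\le Cr$ for all $m$.

\emph{Part 1, signals.} On $\mathcal G$, every signal scores at least $(A-C)r/2$ and every null at most $Cr$. For large $A$ the signals take the first $s\le B$ places, so every machine sends all of them. By \eqref{local},
\begin{equation}\label{signal}
|\bar\Theta_e-\Theta_e|\le C\big(r/\sqrt M+dr^2\big)\qquad\text{for }e\in\cS .
\end{equation}
In particular $|\bar\Theta_e|\ge(A-C)r\sigma_e>2br\sigma_e\ge\tau\hat\sigma_{0,e}$, so the hub keeps every signal.

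\emph{Part 1, nulls.} Put $\delta=(c-\frac12)/5$ and $\gamma_j=\frac12+j\delta$, and fix a null $e$. Call machine $m$ \emph{exposed} if $|Z_{m,e}|\ge\sqrt{2\gamma_2\log p}$, or if the event in Lemma \ref{lem:quantile} fails for $(\gamma,\gamma')=(\gamma_3,\gamma_4)$.

On $\mathcal G$, only exposed machines send $e$. Indeed, by \eqref{local}, for every null $f$ the quantities $|T_{m,f}|/(r\sigma_f)$ and $|Z_{m,f}|/\sqrt{\log p}$ differ by at most $Cdr\le C/A$. For small $\varepsilon$ and large $A$,
\begin{equation}\label{gap}
\frac{\sqrt{2\gamma_2}+C/A}{1-\varepsilon}\,r<\frac{\sqrt{2\gamma_3}-C/A}{1+\varepsilon}\,r .
\end{equation}
On a machine that is not exposed, the score of $e$ is at most the left side, and more than $p^{2-\gamma_4}\ge B-s$ nulls score at least the right side. Counting the signals too, more than $B$ entries outrank $e$, so it is not sent.

Exposure is defined without reference to $\mathcal G$ and depends only on the machine's own samples. The machines are therefore exposed independently. By \eqref{tail}, Lemma \ref{lem:quantile} and $r\le C/A$, each is exposed with probability at most $2p^{-\gamma_2+Cr}+1/p\le p^{-1/2-\delta}$. Let $h=\lceil3\sqrt M/\delta\rceil$, so that $\binom Mh\le(3M/h)^h\le M^{h/2}$. Since $M<p$, the probability that $h$ or more machines are exposed is at most
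\[
\big(\sqrt M\,p^{-1/2-\delta}\big)^h\le p^{-\delta h}\le p^{-3}.
\]
Take a union bound over the nulls and intersect with $\mathcal G$. With probability $1-\bigo{1/p}$, every null $e$ is sent at most $3\sqrt M/\delta$ times, and then
\[
|\bar\Theta_e|\le\frac1M\cdot\frac{3\sqrt M}{\delta}\cdot Cr\le\frac{br}{\sqrt M}\cdot\frac{\sigma_0}2\le\tau\hat\sigma_{0,e}
\]
for large $b$. So the hub discards every null.

\emph{Part 2.} On the same event, $\tilde\Theta-\Theta$ vanishes outside $\cS$ and is bounded by \eqref{signal} on $\cS$. Squaring and summing over the $s$ signals gives the claim.

For the threshold $\max\{\rho_m,2r\}$, define exposure by the first condition alone. Signals score more than $2r$, while the left side of \eqref{gap} is less than $2r$ because $2\gamma_2\le1.4$ and $\varepsilon\le1/4$. The proof then works for every $B\ge s$, without Lemma \ref{lem:quantile}.
\end{proof}

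\noindent\textbf{Scale estimates satisfying (V).} For Gaussian data, $\sigma_{ij}^2\ge\Theta_{ii}\Theta_{jj}\ge L^{-2}$. By \eqref{glasso}, the local plug-in estimates have relative error at most $Cr\le C/A$. Only these estimates were used to show that all signals are sent. Once they are, $\|\bar\Theta-\Theta\|_\infty\le Cr$, so the plug-in estimates at the hub have the same accuracy.

For subgaussian data with $\sigma_e\ge\sigma_0$, put $\hat Y=\hat\Theta_mX$ and let $\hat\sigma_{m,ij}^2$ be the sample mean of $\min\{(\hat Y_i\hat Y_j-\hat\Theta_{m,ij})^2,H\}$, for a constant $H$. It can be sent along with the entry, and the hub can use any one that it receives. On the event in the proof of Lemma \ref{lem:local}, the sample mean of $Y_i^2$ is at most $C$, and that of $(\hat Y_i-Y_i)^2$ is $(D\hat\Sigma_mD)_{ii}\le C(dr)^2$. The map $z\mapsto\min\{z^2,H\}$ is $2\sqrt H$-Lipschitz, so by Cauchy--Schwarz, replacing $\hat\Theta_m$ by $\Theta$ changes $\hat\sigma^2_{m,ij}$ by at most $C\sqrt H\,dr$. By Hoeffding's inequality, with probability $1-\bigo{1/p}$ all the resulting averages are within $CHr$ of their expectations. These are within $C/H$ of $\sigma_{ij}^2$, since $Y_iY_j$ has a bounded fourth moment. Taking $H$ and then $A$ large gives (V).

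\end{document}
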